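\documentclass[10pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.6cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\DeclareMathOperator{\diag}{diag}
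\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\begin{document}

\title{The discount rates at which a regime-switching stochastic\\ linear quadratic problem is unsolvable}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent{\bf Abstract:}
We ask for which discount rates $r$ a homogeneous stochastic linear-quadratic (SLQ) problem in infinite horizon is solvable, meaning that every initial state has an optimal control. The coefficients are modulated by an irreducible finite Markov chain, and the discounted state and control must be square integrable. We give a complete answer in the interior of the interval of rates at which the discounted system is stabilizable and the cost functional is nonnegative. The control weights $R(i)$ may be singular or indefinite, and no detectability is assumed. Let $\mu(x)$ be the infimum of the rates at which the state $x$ can be controlled at zero cost, and let $B$ and $D$ be the control coefficients of the drift and the diffusion. The problem is unsolvable exactly when $r$ is a value of $\mu$, or $\mu(D(i)v)\le r\le\mu(B(i)v)$ for some regime $i$ and some $v\in\ker R(i)$. These rates form at most $n$ intervals or points, where $n$ is the state dimension, whatever the number of regimes. For nonnegative weights and systems stabilizable at every rate, we describe all the sets that occur. They include bounded gaps, which deterministic systems do not have. A stabilizable, uniformly convex problem can be unsolvable only at a mean-square Lyapunov exponent of the uncontrolled system, and this exception is needed; this corrects a theorem of Wu, Li and Zhang. Without any sign condition, every finite union of intervals and points in $(0,\infty)$ is the set of solvable rates of a problem with $n=2$.

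\section{Introduction}\label{sec-intro}
Throughout, $W$ is a one-dimensional standard Brownian motion and $\alpha$ is an irreducible continuous-time Markov chain on $\cS=\{1,\dots,L\}$, independent of $W$, with generator $\pi=[\pi_{ij}]$. They generate the completed filtration $\mathbb F$. For $r\in\R$, we write $L^2_r$ for the Hilbert space of $\mathbb F$-progressively measurable vector processes with
\[
\|\varphi\|_r^2\triangleq\E\int_0^\infty e^{-rt}|\varphi(t)|^2dt<\infty .
\]
The symmetric $n\times n$ matrices form the space $\mathbb S^n$. For a space $\mathbb B$ of matrices, $\cD(\mathbb B)$ consists of the tuples $M=(M(1),\dots,M(L))$ with entries in $\mathbb B$. Products, transposes and semidefinite inequalities of tuples are taken regime by regime, and $\langle M,N\rangle=\sum_i\tr[M(i)N(i)]$ for symmetric tuples.

The state $X\in\R^n$ is driven by the control $u\in\R^m$ through
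\begin{equation}\label{state}
\left\{
\begin{aligned}
dX(t)&=[A(\alpha_t)X(t)+B(\alpha_t)u(t)]dt+[C(\alpha_t)X(t)+D(\alpha_t)u(t)]dW(t),\\
X(0)&=x,\quad \alpha_0=i .
\end{aligned}
\right.
\end{equation}
At discount rate $r$, the admissible set is $\cU_r(x,i)\triangleq\{u\in L_r^2\mid X\in L^2_r\}$ and the cost is
\begin{equation}\label{cost}
J_r(x,i;u)\triangleq\E\int_0^\infty e^{-rt}\langle H(\alpha_t)\xi(t),\xi(t)\rangle dt,
\qquad
\xi=\begin{pmatrix}X\\u\end{pmatrix},\quad
H=\begin{pmatrix}Q&S^\top\\S&R\end{pmatrix}\in\cD(\mathbb S^{n+m}).
\end{equation}

\medskip
\noindent\textbf{Problem (M-SLQ-$r$).} Minimize $J_r(x,i;u)$ over $u\in\cU_r(x,i)$.
\medskip

The infimum is denoted by $V_r(x,i)$. We call the problem \emph{(uniquely) solvable} if it has a (unique) minimizer for every $(x,i)\in\R^n\times\cS$. Negative rates are allowed; they prescribe a speed of decay.

This is the homogeneous case of the discounted problem of Wu, Li and Zhang \cite[Section 6]{WLZ}. They reduce it, for each fixed $r$, to the undiscounted problem with $A-\frac r2I$ in place of $A$. We keep the coefficients fixed, let $r$ vary, and ask what the set of solvable rates looks like. A larger rate makes the discounted system more stable and enlarges $\cU_r(x,i)$, so one might expect a half-line. This is false, even when $H\ge0$.

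Infinite horizon SLQ theory goes back to Wonham \cite{Wonham} and, with regime switching, to Ji and Chizeck \cite{JC}. Indefinite problems were treated by semidefinite programming in \cite{AZ,LZA,YZZ}. Sun and Yong \cite{SY} proved that solvability is equivalent to the existence of a static stabilizing solution of a constrained algebraic Riccati equation. The corresponding result for coupled algebraic Riccati equations (CAREs) is the main theorem of \cite{WLZ}, and Ding et al.\ \cite{DWXZ} treat closed-loop solvability when the state jumps together with the chain. These results concern one problem at a time, and leave one to decide whether a stabilizing solution exists. The discounted problem in \cite{DLLX} is likewise solved for a suitably chosen rate. De Brusse et al.\ \cite{dB} let the discount factor vary in a deterministic problem, but their question is whether the optimal closed loop is stable.

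For deterministic systems with $H\ge0$, the existence of optimal controls is decided by geometric control theory, through output-nulling subspaces and invariant zeros; see \cite{HS,WKS,TSH} and Ferrante and Ntogramatzidis \cite{FN}. Our subspaces $\cV_r$ are modelled on that theory. The closest stochastic result that we know is due to Zheng and Qiu \cite{ZQ}. For a discrete-time Riccati equation with nonnegative weights and positive definite control weight, they characterize the existence of a stabilizing solution by the observability of a distinguished eigenvalue. For a singular control weight they obtain separate necessary and sufficient conditions.

To describe our results, let $(r_*,r^*)$ be the interior of the set of rates at which the discounted system is stabilizable and $J_r\ge0$. If $H\ge0$, then $r^*=\infty$. Negative control weights are not excluded: for $dX=u\,dW$ and running cost $X^2-u^2$, one has $J_r=x^2/r+(1/r-1)\|u\|_r^2$ and $(r_*,r^*)=(0,1)$. Let $\mu(x)$ be the infimum of the rates $r<r^*$ at which $x$ has an admissible control of zero cost. Compared with the works above, we obtain the following.
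\begin{itemize}
\item A rate $r\in(r_*,r^*)$ is unsolvable if and only if it belongs to
\begin{equation}\label{E}
\cE\triangleq\R\cap\Big(\{\mu(x)\mid x\ne0\}\ \cup\ \bigcup_{i\in\cS}\ \bigcup_{v\in\ker R(i)}\big[\mu(D(i)v),\,\mu(B(i)v)\big]\Big),
\end{equation}
where $[a,b]=\emptyset$ for $a>b$ (Theorem \ref{thm-main}). Unlike the criteria in \cite{SY,WLZ}, this involves no Riccati equation and covers all these rates at once. Unlike the criterion in \cite{ZQ}, it is necessary and sufficient for singular control weights.
\item The set $\cE$ has at most $n$ components, for any $L$ and $m$. If all $R(i)$ are invertible, it has at most $n$ points (Corollary \ref{cor-count}). This is where the irreducibility assumed in \cite{WLZ} matters (Example \ref{ex-reducible}).
\item For $H\ge0$ and $r_*=-\infty$, we determine exactly which sets occur in dimension $n$ (Theorem \ref{thm-realize}). A problem can be solvable at small rates, unsolvable on a whole interval, and solvable again at large rates. Such gaps are a stochastic effect (Remark \ref{rmk-det}).
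\item Theorem 5.10 of \cite{WLZ} asserts that stabilizability and uniform convexity imply solvability. We show that this holds for all such costs precisely when $0$ is not a mean-square Lyapunov exponent of the uncontrolled system. We also give the exact condition for a single cost. The value is always finite and solves the CAREs (Theorem \ref{thm-convex}). No sign condition on the value is needed here.
\item Without any sign condition there is no bound in terms of $n$ and $m$. Every finite union of intervals and points in $(0,\infty)$ is the set of solvable rates of a problem with $n=2$ and $m=1$ (Theorem \ref{thm-universal}).
\end{itemize}

Section \ref{sec-moments} collects the tools for a fixed rate, and Section \ref{sec-zero} constructs $\mu$. Formula \eqref{E} is proved in Section \ref{sec-main}. Sections \ref{sec-convex} and \ref{sec-indef} deal with uniformly convex and with general costs. Section \ref{sec-ex} contains examples.

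\section{Second moments and solvability at a fixed rate}\label{sec-moments}
For $P\in\cD(\mathbb S^n)$, and with the argument $i$ suppressed on the right, put
\[
(\cG_rP)(i)\triangleq
\begin{pmatrix}
PA+A^\top P+C^\top PC+\sum_j\pi_{ij}P(j)-rP&PB+C^\top PD\\
B^\top P+D^\top PC&D^\top PD
\end{pmatrix},
\]
\[
H_r^P\triangleq H+\cG_rP=\begin{pmatrix}\cM_r(P)&\cL(P)\\ \cL(P)^\top&\cN(P)\end{pmatrix}.
\]
Let $u\in\cU_r(x,i)$. Apply It\^o's formula to $e^{-rt}\langle P(\alpha_t)X(t),X(t)\rangle$ on $[0,T]$, and let $T\to\infty$ along a sequence on which $e^{-rT}\E|X(T)|^2\to0$. This gives
\begin{equation}\label{ito}
J_r(x,i;u)=\langle P(i)x,x\rangle+\E\int_0^\infty e^{-rt}\langle H_r^P(\alpha_t)\xi,\xi\rangle dt .
\end{equation}
The \emph{occupation tuple} of $u$ is $Z(j)=\E\int_0^\infty e^{-rt}\xi\xi^\top\mathbf 1_{\{\alpha_t=j\}}dt$. Set $G_{x,i}(j)=\delta_{ij}xx^\top$. Since \eqref{ito} holds for every $P$,
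\begin{equation}\label{occupation}
Z\ge0,\qquad \cG_r^*Z+G_{x,i}=0,\qquad J_r(x,i;u)=\langle H,Z\rangle,
\end{equation}
where $\cG_r^*$ is the adjoint of $\cG_r$. These tuples are the dual variables of the semidefinite programs in \cite{AZ,LZA,YZZ}.

For $\Theta\in\cD(\R^{m\times n})$, let $A_\Theta=A+B\Theta$ and $C_\Theta=C+D\Theta$. Let $X_\Theta(\cdot;x,i)$ be the state under the feedback $u=\Theta(\alpha)X$, and define
\[
(\cT_\Theta Y)(j)\triangleq\big(A_\Theta Y+YA_\Theta^\top+C_\Theta YC_\Theta^\top\big)(j)+\sum_k\pi_{kj}Y(k),\qquad Y\in\cD(\mathbb S^n).
\]
By It\^o's formula,
\begin{equation}\label{moments}
\E\big[X_\Theta(t;x,i)X_\Theta(t;x,i)^\top\mathbf 1_{\{\alpha_t=j\}}\big]=(e^{t\cT_\Theta}G_{x,i})(j).
\end{equation}
In particular, $e^{t\cT_\Theta}$ preserves the semidefinite order.

We call $\Theta$ an \emph{$r$-stabilizer} if $X_\Theta(\cdot;x,i)\in L^2_r$ for all $(x,i)$. An integrable solution of a linear differential equation with constant coefficients decays exponentially. Hence $\Theta$ is an $r$-stabilizer if and only if $\cT_\Theta-r$ is Hurwitz. The rates that admit an $r$-stabilizer therefore form an open half-line $(r_*,\infty)$, with $-\infty\le r_*<\infty$. We use two facts from \cite{WLZ}, applied to $A-\frac r2I$.
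\begin{itemize}
\item[(F1)] If $r\le r_*$, then some $\cU_r(x,i)$ is empty, so the problem is unsolvable \cite[Theorem 3.4]{WLZ}.
\item[(F2)] If $\Theta$ is an $r$-stabilizer and $b,\sigma\in L_r^2$, then the solution of $dX=(A_\Theta(\alpha)X+b)dt+(C_\Theta(\alpha)X+\sigma)dW$ lies in $L^2_r$ for every initial pair \cite[Proposition 2.5]{WLZ}.
\end{itemize}

Every $Z\ge0$ in $\cD(\mathbb S^{n+m})$ can be written as
\begin{equation}\label{decomp}
Z=\begin{pmatrix}I\\\Theta\end{pmatrix}Y\begin{pmatrix}I\\\Theta\end{pmatrix}^{\!\top}+\begin{pmatrix}0&0\\0&\Delta\end{pmatrix},\qquad Y\ge0,\quad\Delta\ge0 .
\end{equation}
Indeed, take $Y=Z_{11}$ and $\Theta=Z_{21}Y^\dagger$, and let $\Delta$ be the generalized Schur complement. For any representation \eqref{decomp},
\begin{equation}\label{adjoint}
\cG_r^*Z=(\cT_\Theta-r)Y+D\Delta D^\top .
\end{equation}
Irreducibility enters our arguments through part (i) of the next lemma.

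\begin{lemma}\label{lem-range}
Let $Z$ have the form \eqref{decomp}, and let $\cG_r^*Z+G=0$ with $G\ge0$.
\begin{enumerate}
\item[(i)] The range $\cY$ of $Y(j)$ does not depend on $j$. It is invariant under all $A_\Theta(j)$ and $C_\Theta(j)$, and contains the ranges of all $G(j)$ and $D(j)\Delta(j)$.
\item[(ii)] For $t\ge0$, we have $e^{t(\cT_\Theta-r)}Y+\int_0^te^{s(\cT_\Theta-r)}G\,ds\le Y$.
\item[(iii)] For $x\in\cY$ and $i\in\cS$, the process $X_\Theta(\cdot;x,i)$ stays in $\cY$, and there is a constant $c$ with
\[
e^{-rt}\E|X_\Theta(t;x,i)|^2\le c\,\langle I,e^{t(\cT_\Theta-r)}Y\rangle\le c\,\langle I,Y\rangle,\qquad t\ge 0 .
\]
\item[(iv)] If $H\ge0$ and $\langle H,Z\rangle=0$, then $R\Delta=0$, and $H(j)\binom{y}{\Theta(j)y}=0$ for all $y\in\cY$ and $j\in\cS$.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{adjoint}, the equation in regime $j$ reads
\begin{equation}\label{regime-eq}
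A_\Theta Y+YA_\Theta^\top+(\pi_{jj}-r)Y+\Big[C_\Theta YC_\Theta^\top+\sum_{k\ne j}\pi_{kj}Y(k)+D\Delta D^\top+G\Big]=0 .
\end{equation}
Let $y\in\ker Y(j)$. The quadratic form of the bracket vanishes at $y$. Its summands are nonnegative, so each of them annihilates $y$. Thus $\ker Y(j)\subseteq\ker Y(k)$ whenever $\pi_{kj}>0$. By irreducibility, all these kernels are equal to one subspace $\cY^\perp$. We also get $YC_\Theta^\top y=0$, $\Delta D^\top y=0$ and $Gy=0$. Applying \eqref{regime-eq} to $y$ gives $YA_\Theta^\top y=0$. This proves (i).

For (ii), integrate
\[
\frac{d}{dt}e^{t(\cT_\Theta-r)}Y=-e^{t(\cT_\Theta-r)}(D\Delta D^\top+G)\le-e^{t(\cT_\Theta-r)}G .
\]
If $x\in\cY$, then $G_{x,i}\le cY$ for some $c$, so (iii) follows from (i), (ii) and \eqref{moments}. In (iv), both summands of \eqref{decomp} are orthogonal to $H$, and orthogonal nonnegative matrices have zero product.
\end{proof}

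The next lemma is \cite[Corollary 5.4]{WLZ}: condition \eqref{care} says that $P$ is a static stabilizing solution of the constrained CAREs. We include a short proof, so that nothing below depends on Section 5 of \cite{WLZ}.

\begin{lemma}\label{lem-care}
Problem (M-SLQ-$r$) is solvable if and only if there are $P\in\cD(\mathbb S^n)$ and an $r$-stabilizer $\Theta$ with
\begin{equation}\label{care}
H_r^P=(-\Theta,\ I)^\top\cN(P)\,(-\Theta,\ I),\qquad\cN(P)\ge0 .
\end{equation}
In this case $V_r(x,i)=\langle P(i)x,x\rangle$, and the feedback $\Theta$ is optimal.
\end{lemma}

\begin{proof}
Sufficiency and the last assertion follow from \eqref{ito}. For necessity, let $Z$ be the sum of the occupation tuples of optimal controls for all pairs $(e_k,i)$, where $e_1,\dots,e_n$ is the standard basis. Then $\cG_r^*Z+I=0$. Write $Z$ as in \eqref{decomp}. By Lemma \ref{lem-range}(ii), $\Theta$ is an $r$-stabilizer. Hence $\cT_\Theta^*-r$ is invertible, and we can choose $P$ with $\binom I\Theta^{\!\top}H_r^P\binom I\Theta=0$. By \eqref{ito}, the feedback $\Theta$ costs $\langle P(i)x,x\rangle$.

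For $v\in\R^m$, the control $u=\Theta(\alpha)X+v\mathbf 1_{[0,h]}$ is admissible by (F2). As $h\downarrow0$, \eqref{ito} gives
\begin{equation}\label{needle}
J_r(x,i;u)=\langle P(i)x,x\rangle+h\big[2\langle(\cL(P)+\Theta^\top\cN(P))(i)v,x\rangle+\langle\cN(P)(i)v,v\rangle\big]+o(h).
\end{equation}
The value $V_r(0,i)$ is finite, so it is zero by homogeneity. Taking $x=0$ therefore yields $\cN(P)\ge0$. Consequently
\[
\sum_{k,i}V_r(e_k,i)=\langle H,Z\rangle=\langle P,I\rangle+\langle\cN(P),\Delta\rangle\ge\sum_{k,i}\langle P(i)e_k,e_k\rangle ,
\]
and $\Theta$ is optimal at every $(e_k,i)$. The bracket in \eqref{needle} is then nonnegative for $x=e_k$ and all $v$. This forces $\cL(P)+\Theta^\top\cN(P)=0$, and \eqref{care} follows.
\end{proof}

The following equivalences are of a standard kind. See \cite{Damm,DMS} for strict Riccati inequalities, and \cite{BV} for the separation argument.

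\begin{lemma}\label{lem-strict}
For $r>r_*$, the following are equivalent:
\begin{enumerate}
\item[(i)] Problem (M-SLQ-$r$) is uniquely solvable;
\item[(ii)] \eqref{care} holds for some $P$ and some $r$-stabilizer $\Theta$, with $\cN(P)>0$;
\item[(iii)] $\langle H,Z\rangle>0$ for every nonzero $Z\ge0$ with $\cG_r^*Z=0$;
\item[(iv)] $H_r^K>0$ for some $K\in\cD(\mathbb S^n)$;
\item[(v)] there is $c>0$ with $J_r(0,i;u)\ge c\|\xi\|_r^2$ for all $i\in\cS$ and $u\in\cU_r(0,i)$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i)$\Rightarrow$(ii). Take $P$ and $\Theta$ from Lemma \ref{lem-care}. If $\cN(P)(i)v=0$ with $v\ne0$, then $\Theta(\alpha)X+v\mathbf 1_{\{t\le1,\,\alpha_t=i\}}$ is a nonzero optimal control at $(0,i)$. This contradicts uniqueness.

(ii)$\Rightarrow$(iii). We have $\langle H,Z\rangle=\langle H_r^P,Z\rangle\ge0$. Equality forces $(-\Theta,I)Z=0$. Then $Z$ has the form \eqref{decomp} with this $\Theta$ and with $\Delta=0$. Hence $(\cT_\Theta-r)Y=0$, and $Z=0$.

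(iii)$\Rightarrow$(iv). If (iv) fails, a hyperplane separates the affine space $\{H_r^K\}$ from the open cone of positive definite tuples. So there is a nonzero $Z\ge0$ with $\langle H+\cG_rK,Z\rangle\le0$ for all $K$. This means that $\cG_r^*Z=0$ and $\langle H,Z\rangle\le0$.

(iv)$\Rightarrow$(v). This follows from \eqref{ito}.

(v)$\Rightarrow$(i). The admissible pairs $\xi$ starting from $(x,i)$ form a nonempty closed affine subspace of $L^2_r$. Its direction is the space of admissible pairs starting from $(0,i)$. The cost is a continuous quadratic form that is coercive on this direction, so it has exactly one minimizer.
\end{proof}

\begin{lemma}\label{lem-reg}
Let $r>r_*$, and let $J_r(0,i;u)\ge0$ for all $i\in\cS$ and $u\in\cU_r(0,i)$.
\begin{enumerate}
\item[(i)] If $Z\ge0$ and $\cG_r^*Z=0$, then $\langle H,Z\rangle\ge0$.
\item[(ii)] Suppose that $V_r>-\infty$. As $\varepsilon\downarrow 0$, the value matrices $P_\varepsilon$ for the weights $H+\varepsilon I$ converge to a tuple $P$. It satisfies $V_r(x,i)=\langle P(i)x,x\rangle$ and $H_r^P\ge0$.
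\end{enumerate}
\end{lemma}

\begin{proof}
The weight $H+\varepsilon I$ satisfies Lemma \ref{lem-strict}(v). Hence $\langle H+\varepsilon I,Z\rangle\ge0$ and $H_r^{P_\varepsilon}+\varepsilon I\ge0$. Exchanging the infima over $\varepsilon$ and $u$ shows that $\langle P_\varepsilon(i)x,x\rangle$ decreases to $V_r(x,i)$. Now let $\varepsilon\downarrow0$.
\end{proof}

\section{Zero-cost subspaces and exponents}\label{sec-zero}
Write $J_r\ge0$ if $J_r(x,i;u)\ge0$ for all $(x,i)$ and all $u\in\cU_r(x,i)$. In this section and the next we assume:

\medskip
\noindent\textbf{(A)} $J_r\ge0$ for at least one rate $r>r_*$.
\medskip

Let $r^*\in(r_*,\infty]$ be the supremum of these rates. Below $r^*$, the problem can be reduced to one with a nonnegative weight.

\begin{lemma}\label{lem-reduce}
Let (A) hold and $r<r^*$. There are $r_0\in(r,r^*]\cap\R$ and $P_0\ge0$ such that $\widehat H\triangleq H_r^{P_0}\ge0$ and the following holds. For all $s<r_0$ and $u\in\cU_s(x,i)$, we have $J_s(x,i;u)\ge\langle P_0(i)x,x\rangle$, and
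\[
J_s(x,i;u)=0\iff\widehat H(\alpha_t)\xi(t)=0\quad\text{a.e., a.s.}
\]
\end{lemma}

\begin{proof}
Choose $r_0>\max\{r,r_*\}$ with $J_{r_0}\ge0$. Lemma \ref{lem-reg} provides $P_0\ge0$ with $H_{r_0}^{P_0}\ge0$. For $s<r_0$,
\[
H_s^{P_0}=H_{r_0}^{P_0}+(r_0-s)\diag(P_0,0)\ge0,
\]
and the kernels of these matrices do not depend on $s$. The inequality and the forward implication follow from \eqref{ito}. Conversely, if $\widehat H(\alpha)\xi=0$, then the integral in \eqref{ito} vanishes at rate $s$, and $P_0(\alpha)X=0$. Right continuity at $t=0$ gives $P_0(i)x=0$.
\end{proof}

In particular $J_r\ge0$ for all $r<r^*$, so $(r_*,r^*)$ is the interval described in the introduction.

\begin{definition}
For $r<r^*$, the \emph{zero-cost set} is
\[
\cV_r(i)\triangleq\{x\in\R^n\mid J_r(x,i;u)=0\text{ for some }u\in\cU_r(x,i)\}.
\]
\end{definition}

\begin{proposition}\label{prop-V}
Let (A) hold and $r<r^*$.
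\begin{enumerate}
\item[(i)] $\cV_r(i)$ is a subspace $\cV_r$ that does not depend on $i$. It is nondecreasing in $r$, and $\cV_{r-\gamma}=\cV_r$ for some $\gamma>0$.
\item[(ii)] If $H\ge0$, there is $\Theta$ such that, for all $x\in\cV_r$ and $i\in\cS$,
\[
A_\Theta(i)x\in\cV_r,\qquad C_\Theta(i)x\in\cV_r,\qquad H(i)\begin{pmatrix}x\\\Theta(i)x\end{pmatrix}=0,\qquad X_\Theta(\cdot;x,i)\in L^2_r .
\]
\end{enumerate}
\end{proposition}

\begin{proof}
By Lemma \ref{lem-reduce}, we may assume that $H\ge0$. Zero cost then means $H(\alpha)\xi=0$. This condition is linear and does not involve $r$. So $\cV_r(i)$ is a subspace, and it is nondecreasing in $r$.

Fix $i$ and a basis $(x_k)$ of $\cV_r(i)$, and put $G=\sum_kG_{x_k,i}$. Adding the occupation tuples of zero-cost controls gives $Z\ge0$ with $\cG_r^*Z+G=0$ and $\langle H,Z\rangle=0$. Write $Z$ as in \eqref{decomp}. By Lemma \ref{lem-range}(ii),
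\[
Y'\triangleq\int_0^\infty e^{s(\cT_\Theta-r)}G\,ds\le Y .
\]
The integrand is nonnegative and has a finite integral, so it is $O(e^{-2\gamma s})$ for some $\gamma>0$. Therefore
\[
(\cT_\Theta-r)Y'+G=0,\qquad e^{t(\cT_\Theta-r)}Y'=\int_t^\infty e^{s(\cT_\Theta-r)}G\,ds=O(e^{-2\gamma t}).
\]
The tuple $Z'=\binom I\Theta Y'\binom I\Theta^{\!\top}$ satisfies $\cG_r^*Z'+G=0$ and $0\le Z'\le Z$. In particular $\langle H,Z'\rangle=0$.

Apply Lemma \ref{lem-range} to $Z'$. The common range $\cY'$ of the matrices $Y'(j)$ contains $\cV_r(i)$ and is invariant under $A_\Theta$ and $C_\Theta$. From any $(x,j)\in\cY'\times\cS$, the feedback $\Theta$ has zero running cost, and $\E|X_\Theta(t;x,j)|^2=O(e^{(r-2\gamma)t})$. Thus
\[
\cV_r(i)\subseteq\cY'\subseteq\cV_{r-\gamma}(j)\subseteq\cV_r(j),\qquad j\in\cS .
\]
Since $i$ was arbitrary, all these inclusions are equalities. This proves (i) and (ii).
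\end{proof}

\begin{definition}
The \emph{zero-cost exponent} of $x\in\R^n$ is
\[
\mu(x)\triangleq\inf\{r<r^*\mid x\in\cV_r\}\in[-\infty,\infty],\qquad\inf\emptyset=\infty .
\]
\end{definition}

Proposition \ref{prop-V}(i) shows that, for $r<r^*$,
\begin{equation}\label{levels}
\cV_r=\{x\mid\mu(x)<r\},\qquad \cV_{r+}\triangleq\bigcap_{r<s<r^*}\cV_s=\{x\mid\mu(x)\le r\}.
\end{equation}
It also gives $\mu(0)=-\infty$, $\mu(cx)=\mu(x)$ for $c\ne0$, and $\mu(x+y)\le\max\{\mu(x),\mu(y)\}$. As with Lyapunov exponents, nonzero vectors with distinct exponents are therefore linearly independent. Hence
\begin{equation}\label{count}
\mu\text{ takes at most $n$ values on }\R^n\setminus\{0\},\text{ counting }\pm\infty .
\end{equation}
The regime-independent flag $(\cV_r)$ is a controlled, mean-square analogue of the nonrandom filtration of Furstenberg and Kifer \cite{FK}.

\section{The set of unsolvable discount rates}\label{sec-main}
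For $r<r^*$, set
\[
\cK_r(i)\triangleq\{v\in\ker R(i)\mid D(i)v\in\cV_r\}.
\]
A control direction in $\cK_r(i)$ is not charged, and the noise it creates can be absorbed at no cost. It can therefore be used with arbitrarily high gain. The theorem below shows that this destroys solvability, unless the drift it creates also lies in $\cV_r$.

\begin{theorem}\label{thm-main}
Let (A) hold and $r_*<r<r^*$. The following are equivalent:
\begin{enumerate}
\item[(i)] Problem (M-SLQ-$r$) is solvable;
\item[(ii)] $\cV_{r+}=\cV_r$, and
\begin{equation}\label{inclusion}
B(i)\cK_r(i)\subseteq\cV_r,\qquad i\in\cS ;
\end{equation}
\item[(iii)] $r$ does not belong to the set $\cE$ in \eqref{E}.
\end{enumerate}
In this case, the problem is uniquely solvable if and only if $\cK_r(i)=\{0\}$ for all $i$.
\end{theorem}

\begin{proof}
By \eqref{levels}, $\cV_{r+}\ne\cV_r$ exactly when $r$ is a value of $\mu$. Likewise, \eqref{inclusion} fails exactly when $\mu(D(i)v)<r\le\mu(B(i)v)$ for some $i$ and some $v\in\ker R(i)$. The remaining case $r=\mu(D(i)v)$ in \eqref{E} is a value of $\mu$. So (ii) and (iii) are equivalent. We prove (i)$\Leftrightarrow$(ii) in four steps.

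\smallskip
\emph{Step 1: Two reductions.}
Replace $H$ by the weight $\widehat H\ge0$ of Lemma \ref{lem-reduce}. By \eqref{ito}, the optimal controls at rate $r$ are unchanged. So are the spaces $\cV_s$ for $s<r_0$, and hence $\cV_{r+}$. The control weight becomes $R+D^\top P_0D$. Since $P_0(i)$ vanishes on $\cV_r$, the spaces $\cK_r(i)$ are unchanged too. We may thus assume that $H\ge0$.

Next substitute $u=\Theta(\alpha)X+\nu$, with $\Theta$ from Proposition \ref{prop-V}(ii). At every rate, this is a cost-preserving bijection between admissible controls. It preserves $B$, $D$, $R$, $r_*$ and the nonnegativity of the weight. We may thus assume that this $\Theta$ is zero. Writing $\cV=\cV_r$ and $\cK(i)=\cK_r(i)$, we have for $x\in\cV$ and $i\in\cS$
\begin{equation}\label{normal}
A(i)x\in\cV,\qquad C(i)x\in\cV,\qquad H(i)\begin{pmatrix}x\\0\end{pmatrix}=0,\qquad X_0(\cdot;x,i)\in L^2_r ,
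\end{equation}
where $X_0$ is the uncontrolled state. Since $H\ge0$, we also have $H(i)\binom0v=0$ for $v\in\ker R(i)$.

\smallskip
\emph{Step 2: Charging the free directions.}
Let $\Pi(i)$ be the orthogonal projection onto $\cK(i)$, and put $\widetilde H=H+\diag(0,\Pi)$. A tilde will refer to this weight. We claim that, under \eqref{inclusion}, the weights $H$ and $\widetilde H$ have the same value function at every rate $s\ge r$, and that one problem is solvable if and only if the other is.

Let $u\in\cU_s(x,i)$ and $w=\Pi(\alpha)u$. Let $X^w$ be the state starting from $(0,i)$ under the control $w$. Both $B(\alpha)w$ and $D(\alpha)w$ take values in $\cV$. By \eqref{normal}, $X^w$ stays in $\cV$. Fact (F2), applied to the system restricted to $\cV$, gives $X^w\in L^2_s$. Moreover $H(\alpha)\binom{X^w}{w}=0$. It follows that
\[
u-w\in\cU_s(x,i),\qquad\widetilde J_s(x,i;u-w)=J_s(x,i;u).
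\]
Together with $\widetilde J_s\ge J_s$, this proves the claim.

\smallskip
\emph{Step 3: (ii) implies (i).}
By Step 2, it suffices to verify Lemma \ref{lem-strict}(iii) for $\widetilde H$. Let $Z\ge0$ satisfy $\cG_r^*Z=0$ and $\langle\widetilde H,Z\rangle=0$. We must show that $Z=0$.

Write $Z$ as in \eqref{decomp}, and let $\cY$ be as in Lemma \ref{lem-range}. Part (iv) of that lemma applies to both $H$ and $\diag(0,\Pi)$. For $y\in\cY$ and $j\in\cS$, it gives
\begin{equation}\label{null}
H(j)\begin{pmatrix}y\\\Theta(j)y\end{pmatrix}=0,\qquad\Pi(j)\Theta(j)y=0,\qquad R\Delta=0,\qquad\Pi\Delta=0 .
\end{equation}
By part (iii), the feedback $\Theta$ started in $\cY$ stays in $\cY$ and is admissible at every rate $s>r$. Its cost is zero. Hence $\cY\subseteq\cV_{r+}=\cV$.

Let $y\in\cY$. Comparing \eqref{normal} and \eqref{null} gives $R(j)\Theta(j)y=0$. Also
\[
D(j)\Theta(j)y=C_\Theta(j)y-C(j)y\in\cV .
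\]
Thus $\Theta(j)y\in\cK(j)$, and the second identity in \eqref{null} gives $\Theta(j)y=0$. Similarly, the range of $\Delta(j)$ lies in $\ker R(j)$, and $D(j)$ maps it into $\cY\subseteq\cV$. It therefore lies in $\cK(j)$, and $\Pi\Delta=0$ gives $\Delta=0$.

We are left with $Z=\diag(Y,0)$ and $(\cT_0-r)Y=0$. So $Y=e^{t(\cT_0-r)}Y$ for all $t$. But $Y$ is a sum of tuples $G_{x,j}$ with $x\in\cV$, so the right-hand side is integrable by \eqref{normal}. Hence $Y=0$.

\smallskip
\emph{Step 4: (i) implies (ii).}
Take $P\ge0$ from Lemma \ref{lem-care}. Since the infimum is attained, $\ker P(i)=\cV$ for every $i$. Both summands of $\cN(P)=R+D^\top PD$ are nonnegative, so
\begin{equation}\label{kerN}
\ker\cN(P)(i)=\cK(i).
\end{equation}
For $v\in\cK(i)$, \eqref{care} yields
\[
0=\cL(P)(i)v=P(i)B(i)v+C(i)^\top P(i)D(i)v+S(i)^\top v=P(i)B(i)v .
\]
This is \eqref{inclusion}.

By Step 2, the problem with weight $\widetilde H$ is solvable at rate $r$, with the same value matrix $P$. Thus $\widetilde H_r^P\ge0$, and $\widetilde\cN(P)=\cN(P)+\Pi>0$ by \eqref{kerN}. Lemma \ref{lem-strict} provides $K$ with $\widetilde H_r^K>0$. For $0<\theta<1$, put $P_\theta=(1-\theta)P+\theta K$. Then $\widetilde H_r^{P_\theta}>0$, so $\widetilde H_s^{P_\theta}\ge0$ for some $s>r$ depending on $\theta$. If $x\in\cV_{r+}$, then Step 2 and \eqref{ito} give
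\[
0=V_s(x,i)=\widetilde V_s(x,i)\ge\langle P_\theta(i)x,x\rangle .
\]
Letting $\theta\downarrow0$, we obtain $x\in\ker P(i)=\cV$. Hence $\cV_{r+}=\cV_r$.

The assertion on uniqueness follows from \eqref{kerN} and Lemma \ref{lem-strict}.
\end{proof}

In what follows, a component $\{a\}$ has one endpoint, and a component that is unbounded above has the endpoint $\infty$.

\begin{corollary}\label{cor-count}
Let (A) hold.
\begin{enumerate}
\item[(i)] The set $\cE$ is closed, and its components have altogether at most $n$ endpoints in $(-\infty,\infty]$. In particular, it has at most $n$ components, and the solvable rates in $(r_*,r^*)$ form an open set.
\item[(ii)] If all $R(i)$ are invertible, at most $n$ rates in $(r_*,r^*)$ are unsolvable. At the other rates in this interval, the problem is uniquely solvable.
\item[(iii)] For a given system, two nonnegative weights with the same kernels $\ker H(i)$ have the same solvable rates.
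\end{enumerate}
\end{corollary}

\begin{proof}
By \eqref{count}, only finitely many distinct intervals occur in \eqref{E}. Each endpoint other than $-\infty$ is a value of $\mu$ at a nonzero vector. This gives (i) and (ii). For $H\ge0$, the kernels $\ker H(i)$ determine both $\mu$ and $\ker R(i)$, which gives (iii).
\end{proof}

The restriction in Corollary \ref{cor-count}(i) is the only one.

\begin{theorem}\label{thm-realize}
For $F\subseteq\R$ and $n\ge1$, the following are equivalent:
\begin{enumerate}
\item[(i)] $F$ is the set of unsolvable rates of some problem with state dimension $n$, $H\ge0$ and $r_*=-\infty$;
\item[(ii)] $F$ is closed, and its components have altogether at most $n$ endpoints in $(-\infty,\infty]$.
\end{enumerate}
In (i) one can always take $L=2$ and $C=0$.
\end{theorem}

\begin{proof}
Theorem \ref{thm-main} and Corollary \ref{cor-count} give (i)$\Rightarrow$(ii). For the converse, let $L=2$, $\pi_{12}=\pi_{21}=1$ and $\chi=\mathbf 1_{\{\alpha_t=1\}}$. A direct sum of problems with separate controls is solvable exactly when every summand is. The scalar problem $dz=u\,dt$ with running cost $z^2+u^2$ is solvable at every rate, and can be used to raise the dimension. So it suffices to realize each component of $F$ with one state coordinate per endpoint.

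For $\{a\}$, take $dz=(\frac a2z+u)dt$ with running cost $u^2$. Then $\mu(z)=a$ for $z\ne0$, and $\cE=\{a\}$.

For $[a,b]$ with $a<b$ finite, use three controls $u,w,v$ and take
\begin{equation}\label{block}
dz=\Big(\frac a2z+u\Big)dt+\chi v\,dW,\qquad
dy=\Big(\frac{b+1}2y+w+\chi v\Big)dt,
\end{equation}
with running cost $u^2+w^2$. Zero cost means $u=w=0$. In that case $\E z(t)^2\ge e^{at}z(0)^2$. If the chain starts in regime $2$, it stays there until time $t$ with probability $e^{-t}$, so $\E y(t)^2\ge e^{bt}y(0)^2$. Hence $\mu\ge a$ when $z(0)\ne0$, and $\mu\ge b$ when $y(0)\ne0$.

If $y(0)=0$, the choice $v=0$ is admissible for all $r>a$. In general, take $v=-ky$ with $k>0$. The moments $m_j=\E[y^2\mathbf 1_{\{\alpha_t=j\}}]$ satisfy
\[
\dot m_1=(b-2k)m_1+m_2,\qquad\dot m_2=m_1+bm_2 .
\]
The largest eigenvalue of this system is $b-k+\sqrt{k^2+1}$, which tends to $b$ as $k\to\infty$. For $r>b$ and large $k$, we thus have $y,v\in L^2_r$. Then also $z\in L_r^2$, because $r>a$. We conclude that
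\[
\mu(z,y)=b\quad\text{if }y\ne0,\qquad\mu(z,0)=a\quad\text{if }z\ne0 .
\]
The kernel of $R(i)$ is the $v$-axis. The matrices $D(1)$ and $B(1)$ map it onto the $z$-axis and the $y$-axis respectively, while $D(2)$ and $B(2)$ annihilate it. So $\cE=[a,b]$.

For $b=\infty$, replace the second equation in \eqref{block} by $dy=(w+\chi v)dt$, and add $y^2$ to the running cost. Then $\mu=\infty$ when $y\ne0$. For $a=-\infty$, delete $z$ and $u$. Then $D=0$ and $\mu(D(1)v)=-\infty$. In each case \eqref{E} gives $\cE=\R\cap[a,b]$. Finally, every coordinate has a noise-free control of its own, so $r_*=-\infty$.
\end{proof}

\begin{remark}\label{rmk-det}
If $D=0$, every interval in \eqref{E} starts at $-\infty$. A gap inside $(r_*,r^*)$ therefore requires control-dependent noise. If moreover $L=1$, $C=0$ and $H\ge0$, then $\cE$ is either finite or all of $\R$. Indeed, suppose that $v\in\ker R$ and $Bv\in\cV_r$ for some $r$, and take $\Theta$ from Proposition \ref{prop-V}(ii). The controllable subspace of $(A_\Theta,Bv)$ lies in $\cV_r$. Controls of the form $\Theta X+w(t)v$ steer $Bv$ to zero within this subspace, in finite time and at no cost. Hence $\mu(Bv)\in\{-\infty,\infty\}$ for every $v\in\ker R$.
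\end{remark}

\begin{remark}
Theorem \ref{thm-main} also decides solvability at a single rate $r>r_*$ when (A) is not assumed. If the linear matrix inequality $H_r^K\ge0$ has no solution, the problem is unsolvable by Lemma \ref{lem-care}. Otherwise, take any solution $K$ and apply the theorem to the weight $H_r^K$. By \eqref{ito}, this weight has the same optimal controls as $H$ at rate $r$.
\end{remark}

\section{Uniformly convex problems}\label{sec-convex}
We now drop (A). Following \cite[Definition 3.1]{WLZ}, we call Problem (M-SLQ-$r$) \emph{uniformly convex} if, for some $\delta>0$,
\begin{equation}\label{uc}
J_r(0,i;u)\ge\delta\|u\|_r^2,\qquad i\in\cS,\quad u\in\cU_r(0,i).
\end{equation}
This allows negative values of $V_r$. Consider the mean-square Lyapunov exponents of the uncontrolled system:
\[
\lambda(x)\triangleq\limsup_{t\to\infty}\frac1t\log\E|X_0(t;x,i)|^2,\qquad\Lambda\triangleq\{\lambda(x)\mid x\ne0\}.
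\]
For the weight $\diag(0,I)$, we have $x\in\cV_r$ exactly when $e^{-rt}\E|X_0(t;x,i)|^2$ is integrable. By \eqref{moments}, this is equivalent to $\lambda(x)<r$. So $\lambda$ is the zero-cost exponent of this weight. In particular, it does not depend on $i$, and $\Lambda$ has at most $n$ elements.

\begin{lemma}\label{lem-eigen}
A number $r$ belongs to $\Lambda$ if and only if $\cT_0Y=rY$ for some nonzero $Y\ge0$.
\end{lemma}

\begin{proof}
Neither condition involves $B$, $D$ or $H$. So take $m=n$, $B=I$, $D=0$ and $H=\diag(0,I)$, for which $r_*=-\infty$. By Theorem \ref{thm-main}, this problem is uniquely solvable exactly when $r\notin\Lambda$. The tuples $Z\ge0$ orthogonal to $H$ are those of the form $\diag(Y,0)$, and for them $\cG_r^*Z=(\cT_0-r)Y$. Now apply Lemma \ref{lem-strict}(iii).
\end{proof}

\begin{theorem}\label{thm-convex}
Let $r>r_*$.
\begin{enumerate}
\item[(i)] Under \eqref{uc}, the problem is solvable if and only if
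\begin{equation}\label{obs}
\langle Q,Y\rangle\ne0\quad\text{for every nonzero }Y\ge0\text{ with }\cT_0Y=rY .
\end{equation}
It is then uniquely solvable.
\item[(ii)] For a given system, every weight satisfying \eqref{uc} yields a solvable problem if and only if $r\notin\Lambda$.
\item[(iii)] Under \eqref{uc}, whether or not the problem is solvable, $V_r(x,i)=\langle P(i)x,x\rangle$ for a tuple $P$ satisfying the CAREs
\begin{equation}\label{care-strict}
\cM_r(P)-\cL(P)\cN(P)^{-1}\cL(P)^\top=0,\qquad\cN(P)\ge\delta I .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
(i) The cost is strictly convex on $\cU_r(x,i)$, so solvability is the same as unique solvability. It is therefore equivalent to Lemma \ref{lem-strict}(iii). Let $Z\ge0$ and $\cG_r^*Z=0$. Lemma \ref{lem-reg}(i), applied to $H-\diag(0,\delta I)$, gives $\langle H,Z\rangle\ge\delta\langle I,Z_{22}\rangle$. Thus $\langle H,Z\rangle\ge0$, and equality is possible only for $Z=\diag(Y,0)$. For such $Z$, the equation $\cG_r^*Z=0$ reads $\cT_0Y=rY$, and $\langle H,Z\rangle=\langle Q,Y\rangle$.

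(ii) If $r\notin\Lambda$, then \eqref{obs} holds vacuously by Lemma \ref{lem-eigen}. If $r\in\Lambda$, the weight $\diag(0,I)$ satisfies \eqref{uc} but not \eqref{obs}.

(iii) Since $\Lambda$ is finite, there is $\gamma>0$ with $r-\gamma>r_*$ and $r+\gamma\notin\Lambda$. By (i) and (ii), the problem with weight $\diag(0,I)$ is uniquely solvable at rate $r+\gamma$. Lemma \ref{lem-strict}(v) then gives a constant $c_1$ with
\[
\|\xi\|_{r+\gamma}\le c_1\|u\|_{r+\gamma}\le c_1\|u\|_r,\qquad u\in\cU_r(0,i).
\]
Fix $u_0\in\cU_{r-\gamma}(x,i)$, with state-control pair $\xi_0$. Then $\cU_r(x,i)=u_0+\cU_r(0,i)$. By the Cauchy--Schwarz inequality, with $c_2=\max_j|H(j)|$,
\begin{align*}
J_r(x,i;u_0+u)&\ge J_r(x,i;u_0)-2c_2\|\xi_0\|_{r-\gamma}\|\xi\|_{r+\gamma}+J_r(0,i;u)\\
&\ge J_r(x,i;u_0)-2c_1c_2\|\xi_0\|_{r-\gamma}\|u\|_r+\delta\|u\|_r^2 .
\end{align*}
Hence $V_r>-\infty$, and Lemma \ref{lem-reg}(ii) gives $P=\lim P_\varepsilon$.

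Let $\Theta_\varepsilon$ be the optimal feedback for $H+\varepsilon I$, and start $u=\Theta_\varepsilon(\alpha)X+v\mathbf 1_{[0,h]}$ from $(0,i)$. By \eqref{needle} for this weight and by \eqref{uc},
\[
h\langle(\cN(P_\varepsilon)(i)+\varepsilon I)v,v\rangle+o(h)\ge\delta\|u\|_r^2\ge\delta h|v|^2+o(h).
\]
Thus $\cN(P_\varepsilon)+\varepsilon I\ge\delta I$. By \eqref{care},
\[
\cM_r(P_\varepsilon)+\varepsilon I-\cL(P_\varepsilon)(\cN(P_\varepsilon)+\varepsilon I)^{-1}\cL(P_\varepsilon)^\top=0 .
\]
Letting $\varepsilon\downarrow0$ proves \eqref{care-strict}.
\end{proof}

Condition \eqref{obs} does not involve $B$, $D$, $S$ or $R$. For nonnegative weights, it is a continuous-time, regime-switching counterpart of the condition in \cite{ZQ}. Here $Q$ and $R$ may both be indefinite.

\begin{remark}
In the arXiv version of \cite{WLZ}, Theorem 5.10 states that stabilizability and \eqref{uc} imply solvability for $r=0$. By Theorem \ref{thm-convex}(ii), this is true for a given system exactly when $0\notin\Lambda$. The simplest failure is the familiar problem $dX=u\,dt$ with running cost $u^2$. Its infimum $0$ is not attained for $x\ne0$. The proof in \cite{WLZ} relies on Remark 4.2 there, according to which uniform convexity survives a stabilizing feedback. That step needs the estimate $\|X\|_0\le c\|u\|_0$ on $\cU_0(0,i)$. By Lemmas \ref{lem-strict} and \ref{lem-eigen}, this estimate holds exactly when $0\notin\Lambda$. Stable systems, which are the case treated in \cite{SY}, have $\Lambda\subset(-\infty,0)$ and are unaffected.
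\end{remark}

\section{Problems without a sign condition}\label{sec-indef}
For general weights, the number of components cannot be bounded independently of $L$, and the unsolvable rates need not form a closed set.

\begin{theorem}\label{thm-universal}
For any coefficients, the set of solvable rates is a finite union of intervals and points. Conversely, every such subset $F$ of $(0,\infty)$ is the set of solvable rates of a problem with $n=2$, $m=1$ and $r_*=0$, for a suitable $L$.
\end{theorem}

\begin{proof}
Condition \eqref{care} and the Hurwitz property of $\cT_\Theta-r$ are semialgebraic in $(r,P,\Theta)$. The first assertion thus follows from Lemma \ref{lem-care} and the Tarski--Seidenberg theorem.

For the converse, let $r_1,\dots,r_k$ be the boundary points of $F$ in $(0,\infty)$. Each component of $(0,\infty)\setminus\{r_1,\dots,r_k\}$ lies in $F$ or misses it. Choose $\phi(r)=\pm\prod_l(r-r_l)^{d_l}$, with $d_l\in\{1,2\}$, to be positive on the components that lie in $F$ and negative on the others. Put $\psi(r)=\prod_{r_l\in F}(r-r_l)$. Then, for $r>0$,
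\begin{equation}\label{signs}
r\in F\iff\phi(r)>0\ \text{ or }\ \phi(r)=\psi(r)=0 .
\end{equation}

Let $L\ge2$ exceed the degrees of $\phi$ and $\psi$. Let $\alpha$ move along the cycle $1\to2\to\dots\to L\to1$ at unit rate. For $f\in\R^L$ and $s>0$, the vector $p=(s-\pi)^{-1}f$ solves $(1+s)p(j)=f(j)+p(j+1)$, with $p(L+1)=p(1)$. Hence
\[
p(1)=\frac{\sum_{j=1}^Lf(j)(1+s)^{L-j}}{(1+s)^L-1}.
\]
Choose $f,g\in\R^L$ with $\sum_jf(j)(1+r)^{L-j}=\phi(r)$ and $\sum_jg(j)(\frac32+r)^{L-j}=\psi(r)$ for all $r$. For $r>0$, put
\[
p=(r-\pi)^{-1}f,\qquad q=\big(r+\tfrac12-\pi\big)^{-1}g .
\]
Then $p(1)$ and $q(1)$ are positive multiples of $\phi(r)$ and $\psi(r)$.

With $\chi=\mathbf 1_{\{\alpha_t=1\}}$, consider
\[
dX_1=\chi u\,dW,\qquad dX_2=-\tfrac12X_2\,dt+X_2\,dW,
\]
with running cost $f(\alpha)X_1^2+2g(\alpha)X_1X_2$. Here $\E X_2(t)^2$ is constant, and $0$ is an $r$-stabilizer for every $r>0$. So $r_*=0$, and $\cU_r(x,i)=L^2_r$ for $r>0$. For $P=\left(\begin{smallmatrix}p&q\\q&0\end{smallmatrix}\right)$ we have $\cM_r(P)=0$, and \eqref{ito} becomes
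\[
J_r(x,i;u)=\langle P(i)x,x\rangle+\E\int_0^\infty e^{-rt}\chi\,\big[p(1)u^2+2q(1)X_2u\big]dt .
\]
The process $X_2$ does not depend on $u$. A minimizer therefore exists for every $(x,i)$ exactly when $p(1)>0$ or $p(1)=q(1)=0$. By \eqref{signs}, this means $r\in F$.
\end{proof}

\section{Examples}\label{sec-ex}

\begin{example}[Discounting destroys the optimal control]
Let $L=1$ and
\[
dX_1=\big(\tfrac12X_1+u_1\big)dt+u_2\,dW,\qquad dX_2=u_2\,dt,
\]
with running cost $u_1^2+X_2^2$. The feedbacks $u=-kX$ show that $r_*=-\infty$. Zero cost forces $X_2=0$ and $u=0$. Hence $\mu(x_1,0)=1$ for $x_1\ne0$, and $\mu(x)=\infty$ for $x_2\ne0$. Since $\ker R=\R e_2$, $De_2=e_1$ and $Be_2=e_2$, formula \eqref{E} gives $\cE=[1,\infty)$.

This agrees with a direct computation. For $r<1$, condition \eqref{care} holds with
\[
P=\diag(1-r,\ p),\qquad\Theta=-\diag\Big(1-r,\ \frac p{1-r}\Big),
\]
where $p$ is the positive root of $p^2+(1-r)(rp-1)=0$. In particular, the undiscounted problem has value $|x|^2$ and the unique optimal control $u=-X$. For $r>1$, the controls $u=(0,-kX_2)$ are admissible and cost $x_2^2/(2k+r)$. The infimum is then $0$, and it is not attained when $x_2\ne0$.
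\end{example}

\begin{example}[Not every real eigenvalue is exceptional]
Take the scalar system of \cite[Example 7.1]{WLZ}. It has three regimes, $r_*<0$, and $2A+C^2=(3,2,5)$. The operator $\cT_0$ is the transpose of
\[
\diag(3,2,5)+\pi=\begin{pmatrix}2.3&0.3&0.4\\0.1&1.7&0.2\\0.2&0.3&4.5\end{pmatrix},
\]
whose eigenvalues are approximately $1.64$, $2.30$ and $4.56$. By the Perron--Frobenius theorem, only the largest has a nonnegative eigenvector, so it is the only element of $\Lambda$. At every other rate $r\ge0$, each uniformly convex cost for this system gives a uniquely solvable problem. This includes the problem solved numerically in \cite{WLZ}. At the exceptional rate, the cost $\|u\|_r^2$ gives an unsolvable problem.
\end{example}

\begin{example}[Irreducibility is needed]\label{ex-reducible}
Let $\alpha$ move along $1\to2\to\dots\to L$ at unit rate, with $L$ absorbing. Take $dX=(A(\alpha)X+u)dt$ with $n=1$ and running cost $u^2$. Choose $A$ so that the numbers $c_k=2A(k)+\pi_{kk}$ are strictly decreasing. Let $r=c_k$, and start from $(x,k)$ with $x\ne0$. Under $u=-\varepsilon X$, the integrals $y_j=\E\int_0^\infty e^{-rt}X^2\mathbf 1_{\{\alpha_t=j\}}dt$ satisfy
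\[
y_k=\frac{x^2}{2\varepsilon},\qquad y_j=\frac{y_{j-1}}{c_k-c_j+2\varepsilon},\quad j>k .
\]
The cost $\varepsilon^2\sum_{j\ge k}y_j$ is $O(\varepsilon)$, while $u=0$ is not admissible. So all $L$ rates $c_1,\dots,c_L$ are unsolvable, although $n=1$ and $R=1$. Corollary \ref{cor-count}(ii) therefore fails for reducible chains.
\end{example}

\end{document}
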